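# On the Facility Location Structure of Active Graph-based Learning under Stieltjes Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Active graph-based semi-supervised learning (AG-SSL) chooses which nodes of a graph to label. When the prior precision is a Stieltjes matrix, the mean squared error is known to be supermodular in the labeled set. We ask how the whole distribution of the errors depends on that set, and prove that it is the distribution of a random facility location problem. There is one random matrix $\xi$ such that, for every nonempty labeled set $S$, the absolute errors have the same joint law as $(\min_{u\in S}\xi_{vu})_v$. Hence every nondecreasing supermodular loss of the absolute errors, convex or not, has a supermodular risk, and so does the sign classifier. For labels in $\mathbb R^d$, the representation holds when $d\le2$ and fails on every connected graph with at least three nodes when $d\ge3$. Greedy selection has the usual $1-1/e$ guarantee for all these risks, and improving this factor is NP-hard for the expected number of errors above a tolerance.

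## 1. Introduction

Graph-based semi-supervised learning predicts the labels of all nodes from a few observed ones by penalizing variation along edges [1]. In the active version, the learner also picks the nodes to observe. With a quadratic penalty the model is Gaussian, and a standard selection criterion is the mean squared error (MSE). Chen and Wei [2] proved that the MSE under noisy labels is supermodular whenever the penalty is given by a Stieltjes matrix, meaning a symmetric positive semidefinite matrix with nonpositive off-diagonal entries. Their experiments, however, score the signs of the predictions, and they leave vector-valued labels for future work. Both points raise the question of whether supermodularity belongs to the squared loss or to the errors themselves.

The related results we know of concern the posterior covariance matrix. Noiseless versions of the MSE theorem appear in [3, 4]. Friedland and Gaubert [5] treat traces of matrix powers, and supermodularity also holds for individual variances [6] and for all entries of the covariance [7]. Recently, Colbrook [8] showed that diagonal dominance cannot replace the sign condition. Jain, Seth and Tomar [9] showed that the sign condition is necessary, up to sign changes of coordinates, when labels may be repeated.

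In this paper we describe the joint law of the absolute errors for all labeled sets at once. The estimator combines all the labels, yet its errors are distributed as if each node used only its best single label (Theorem 4). The underlying fact is that absolute values of Gaussian free fields can be coupled so that a union of boundary sets gives the pointwise minimum of the fields (Lemma 3). To our knowledge this coupling is new. It yields supermodularity for a large class of losses without any convexity assumption, and we determine exactly the label dimensions in which it holds.

Two subclasses of these losses can also be reached by classical tools. Sums of single-node losses can be handled through the submodularity of capacity [10], and losses that are also convex in each squared error through Le Jan's loop representation [11]. Neither argument gives the coupling or the general case. Our proof uses heaps of pieces [12, 13], the gamma mixture form of squared Gaussian vectors [14], and the sign of the chromatic polynomial on $[0,1]$ [15]. For two-dimensional labels the construction is a form of Wilson's cycle popping [16], whose link with Gaussian fields is described in [11]. For real labels we replace cycles by clusters of cycles, using a cluster expansion of the kind surveyed in [17].

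## 2. Problem formulation

We use the model of [2] on the node set $V=\{1,\dots,n\}$. The signal has prior density proportional to $\exp(-\frac12x^T\Omega_0x)$, where $\Omega_0$ is positive semidefinite. The candidate observations are $y=Cx+\text{noise}$, indexed by $M=\{1,\dots,m\}$, with independent $\mathcal N(0,\sigma^2)$ noise. After observing the entries in $S\subseteq M$, the posterior precision and covariance are

$$\Omega(S)=\Omega_0+\sigma^{-2}C_S^TC_S,\qquad \Sigma(S)=\Omega(S)^{-1}, \tag{1}$$

where $C_S$ consists of the rows indexed by $S$. Call $S$ *proper* if $\Omega(S)$ is invertible. As in [2], we assume that every nonempty set is proper. This allows $\Omega_0$ to be the Laplacian $L$ or the normalized Laplacian of a connected graph.

Our structural assumption is the following.

**(A)** The entries of $C$ are nonnegative, and the off-diagonal entries of $\Omega_0+\sigma^{-2}C^TC$ are nonpositive.

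If $C=I$, or more generally if every row of $C$ is a coordinate vector, then (A) says exactly that $\Omega_0$ is Stieltjes. It also permits sufficiently noisy averages of adjacent nodes.

For labels $x_v\in\mathbb R^d$, the $d$ coordinates are independent copies of this model with a common set $S$. Let $\hat x$ be the posterior mean. Given the observations, $x-\hat x$ consists of $d$ independent $\mathcal N(0,\Sigma(S))$ vectors. We study the vector of error magnitudes

$$r(S)=\big(\|x_v-\hat x_v\|\big)_{v\in V}.$$

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A Borel function $F:[0,\infty)^n\to[0,\infty)$ is an *admissible loss* if it is nondecreasing and

$$F(a)+F(b)\le F(a\wedge b)+F(a\vee b)\quad\text{for all }a,b. \tag{2}$$

Its risk is $f_F(S)=\mathbb E\,F(r(S))$, which we assume finite on proper sets. The following losses are admissible.

- Any sum $\sum_v\phi_v(r_v)$ of nonnegative nondecreasing functions. This includes the squared loss, truncated losses, and the *counting loss* $F_\epsilon(r)=\#\{v:r_v>\epsilon\}$.
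- Any nonnegative nondecreasing convex function of such a sum. An example is $(F_\epsilon-b)_+$, the number of bad predictions beyond an allowance $b$.
- The indicator that every node in a given group has error above $\epsilon$.
- The sum of the $k$ smallest errors, which equals $\int_0^\infty(F_\epsilon-n+k)_+\,d\epsilon$.

The task is to minimize the risk over sets of a given size $s$.

## 3. Main Results

### 3.1. Representation of the errors

Let $J$ be a finite set and let $P$ be a nonnegative $J\times J$ matrix with zero diagonal. For variables $z=(z_v)_{v\in J}$, put $Z=\operatorname{diag}(z)$ and

$$\Phi(z)=\det(I-ZP).$$

A *piece* is a nonzero vector $p\in\mathbb Z_{\ge0}^J$, and $z^p=\prod_vz_v^{p_v}$. Two pieces are *disjoint* if their supports are disjoint, and otherwise they *overlap*. The determinant is an alternating sum over families of disjoint cycles. We first show that its fractional powers have the same form.

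**Lemma 1.** *Let $0<\alpha\le1$. There are weights $w(p)\ge0$ such that, as formal power series,*

$$\Phi(z)^\alpha=\sum_{A}(-1)^{|A|}\prod_{p\in A}w(p)z^p, \tag{3}$$

*where $A$ ranges over all sets of pairwise disjoint pieces, including the empty set.*

*Proof.* For a directed simple cycle $c$ on at least two elements of $J$, let $a_c=\prod_{(i,j)\in c}z_iP_{ij}$. For a tuple $\mathbf c=(c_1,\dots,c_k)$ of cycles, with repetitions allowed, put $a_{\mathbf c}=\prod_i a_{c_i}$. Let $H(\mathbf c)$ be the graph on $\{1,\dots,k\}$ that joins $i\ne j$ when $c_i$ and $c_j$ share a vertex. Write $\chi_H$ for the chromatic polynomial of $H$. We claim that

$$\Phi(z)^\alpha=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\mathbf c=(c_1,\dots,c_k)}\chi_{H(\mathbf c)}(\alpha)\,a_{\mathbf c}. \tag{4}$$

For $\alpha=1$, only tuples of pairwise disjoint cycles contribute, and (4) is the Leibniz expansion. Now multiply $q$ copies of that expansion, and give each copy its own color. The factor $1/(k_1!\cdots k_q!)$ equals $1/k!$ times the number of colorings of $\{1,\dots,k\}$ with class sizes $k_1,\dots,k_q$. A colored tuple contributes exactly when the coloring is proper for $H(\mathbf c)$. This proves (4) for every positive integer exponent $q$. The coefficient of each monomial on either side is a polynomial in the exponent, so (4) holds for every real $\alpha$.

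For nonempty $K\subseteq J$, define

$$W_K=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\sum_{\mathbf c}\chi_{H(\mathbf c)}(\alpha)\,a_{\mathbf c},$$

where the inner sum is over $k$-tuples whose cycles cover exactly $K$ and for which $H(\mathbf c)$ is connected.

For an arbitrary tuple, the components of $H(\mathbf c)$ cover pairwise disjoint sets $K_1,\dots,K_j$. The chromatic polynomial is multiplicative over components, and tuples of lengths $k_1,\dots,k_j$ can be interleaved in $k!/(k_1!\cdots k_j!)$ ways. Grouping the terms of (4) by these sets gives

$$\Phi(z)^\alpha=\sum_{\{K_1,\dots,K_j\}\text{ disjoint}}\ \prod_{i=1}^j(-W_{K_i}).$$

Every monomial of $W_K$ has support exactly $K$. So (3) holds with $w(p)$ equal to the coefficient of $z^p$ in $W_{\operatorname{supp}p}$.

It remains to check the classical inequality $(-1)^{k-1}\chi_H(\alpha)\ge0$ for a connected graph $H$ on $k$ vertices. For a tree, this quantity is $\alpha(1-\alpha)^{k-1}\ge0$. Otherwise choose an edge $e$ on a cycle. Deletion and contraction give

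$$(-1)^{k-1}\chi_H=(-1)^{k-1}\chi_{H-e}+(-1)^{k-2}\chi_{H/e}.$$

Both graphs on the right are connected and have fewer edges, so induction finishes the proof. ∎

Since the weights are nonnegative, they can be used to define a probability distribution. For $U\subseteq J$, let $\Phi_U(z)$ denote $\Phi(z)$ with $z_u=0$ for all $u\in U$.

**Lemma 2.** *Let $0<\alpha\le1$, and suppose that $P$ has spectral radius less than one. There are random vectors $N(U)\in\mathbb Z_{\ge0}^J$, for $U\subseteq J$, on one probability space such that $N(U)$ vanishes on $U$,*

$$\mathbb E\,z^{N(U)}=\left(\frac{\Phi_U(\mathbf 1)}{\Phi_U(z)}\right)^{\alpha}\quad\text{for }z\in[0,1]^J, \tag{5}$$

*and $N(U\cup U')=N(U)\wedge N(U')$ for all $U,U'$.*

*Proof.* Consider finite words whose letters are pieces. A *heap* is an equivalence class of words under exchanges of adjacent disjoint letters. For a heap $h$, let $w(h)$ be the product of the weights of its letters, and let $\nu(h)$ be the sum of its letters.

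The Cartier–Foata inversion theorem [12, 13] states that the generating series of all heaps is the reciprocal of the alternating sum over sets of distinct, pairwise commuting letters. By Lemma 1,

$$\sum_hw(h)z^{\nu(h)}=\Phi(z)^{-\alpha}=\exp\Big(\alpha\sum_{k\ge1}\frac{\operatorname{tr}\,(ZP)^k}{k}\Big). \tag{6}$$

Each coefficient involves finitely many pieces, so the infinite alphabet causes no difficulty. The last series has nonnegative coefficients and converges at $z=\mathbf 1$ by the spectral radius assumption. Thus (6) holds numerically on $[0,1]^J$. Draw one random heap $h$, with probability $w(h)\Phi(\mathbf 1)^\alpha$.

In a word $p_1\cdots p_k$, call the letter at position $j$ *blocked by $U$* if there is a chain $j_1<\dots<j_\ell=j$, with $\ell\ge1$, such that the support of $p_{j_1}$ meets $U$ and consecutive letters of the chain overlap. The definition has three immediate consequences.

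1. A letter is blocked by $U\cup U'$ exactly when it is blocked by $U$ or by $U'$.
2. A letter that overlaps an earlier blocked letter is blocked.
3. Exchanging adjacent disjoint letters does not change which letters are blocked, since it preserves the order of every overlapping pair.

By the third property, the unblocked letters form a well-defined heap $h_U$, and the blocked letters form a well-defined heap $h^U$. Set $N(U)=\nu(h_U)$.

To find its law, let $\mathcal A$ be the set of heaps with no letter meeting $U$, and let $\mathcal B$ be the set of heaps in which every letter is blocked by $U$. Clearly $h_U\in\mathcal A$. Also $h^U\in\mathcal B$, because every letter of a blocking chain is itself blocked. By the second property, each unblocked letter commutes with all earlier blocked letters, so $h=h_Uh^U$. Conversely, if $a\in\mathcal A$ and $b\in\mathcal B$, the blocked letters of the concatenation $ab$ are exactly those of $b$.

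Hence $h\mapsto(h_U,h^U)$ is a bijection onto $\mathcal A\times\mathcal B$, under which weights multiply. It follows that $\Pr(h_U=a)$ is proportional to $w(a)$ on $\mathcal A$. Setting $z_u=0$ for $u\in U$ in (6) gives $\sum_{a\in\mathcal A}w(a)z^{\nu(a)}=\Phi_U(z)^{-\alpha}$, which proves (5).

Finally, fix $v$ and list in order the letters whose support contains $v$. These overlap pairwise, so by the second property the unblocked ones form an initial segment of the list. By the first property, the segment for $U\cup U'$ is the shorter of the segments for $U$ and $U'$. Summing $p_v$ over it gives $N_v(U\cup U')=\min\{N_v(U),N_v(U')\}$. ∎

We now pass to Gaussian vectors. Let $Q$ be a positive definite Stieltjes matrix indexed by $J$, and write $Q[K]$ for its principal submatrix on $K$. Let $g^U$ be the $\mathbb R^d$-valued field that vanishes on $U$ and whose $d$ coordinates on $J\setminus U$ are independent $\mathcal N(0,Q[J\setminus U]^{-1})$ vectors.

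**Lemma 3.** *Let $d\in\{1,2\}$. There are random vectors $R(U)$, for $U\subseteq J$, on one probability space such that $R(U)$ has the law of $(\|g_v^U\|)_{v\in J}$ and*

$$R(U\cup U')=R(U)\wedge R(U')\quad\text{for all }U,U'. \tag{7}$$

*Proof.* Let $\Delta$ be the diagonal part of $Q$, and put $P=I-\Delta^{-1}Q$. This matrix is nonnegative with zero diagonal. It is similar to $I-\Delta^{-1/2}Q\Delta^{-1/2}$, so its eigenvalues are real and less than one. By the Perron–Frobenius theorem, its spectral radius is less than one.

Apply Lemma 2 with $\alpha=d/2$. Let $\zeta_{v,i}$ be independent standard normal variables, independent of all the $N(U)$. Set $R_v(U)=0$ for $v\in U$, and

$$R_v(U)=\Big(\frac1{Q_{vv}}\sum_{i=1}^{d+2N_v(U)}\zeta_{v,i}^2\Big)^{1/2}\quad\text{for }v\notin U.$$

If $v\in U\cup U'$, both sides of (7) vanish at $v$. Otherwise (7) holds at $v$ because the same nondecreasing function is applied to $N_v(U)$, $N_v(U')$ and their minimum.

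To identify the law, take $t\in[0,\infty)^J$. Put $T=\operatorname{diag}(t)$, $z_v=Q_{vv}/(Q_{vv}+t_v)$ and $K=J\setminus U$. Since $Q+T=\Delta Z^{-1}(I-ZP)$, we have

$$\det\big((Q+T)[K]\big)=\Phi_U(z)\prod_{v\in K}\frac{Q_{vv}}{z_v}.$$

Conditioning on $N(U)$ and using (5) therefore gives

$$\mathbb E\,e^{-\frac12\sum_vt_vR_v(U)^2}=\mathbb E\prod_{v\in K}z_v^{\alpha+N_v(U)}=\left(\frac{\det Q[K]}{\det\big((Q+T)[K]\big)}\right)^{d/2}.$$

The right side equals $\mathbb E\exp(-\frac12\sum_vt_v\|g^U_v\|^2)$. Laplace transforms determine the law. ∎

**Theorem 4.** *Assume (A) and let $d\in\{1,2\}$. There is a random nonnegative $n\times m$ matrix $\xi$ such that, for every nonempty $S\subseteq M$,*

$$r(S)\ \overset{\mathrm{law}}{=}\ \Big(\min_{u\in S}\xi_{vu}\Big)_{v\in V}. \tag{8}$$

*If $\Omega_0$ is invertible, there is also a random vector $\xi_0$ with the law of $r(\varnothing)$ that dominates every column of $\xi$ entrywise.*

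*Proof.* Suppose first that $\Omega_0$ is invertible. Let $J$ be the disjoint union of $V$ and $M$, and let

$$Q=\begin{pmatrix}\Omega_0+\sigma^{-2}C^TC&-\sigma^{-2}C^T\\-\sigma^{-2}C&\sigma^{-2}I\end{pmatrix}.$$

Its quadratic form is $x^T\Omega_0x+\sigma^{-2}\|y-Cx\|^2$, so it is positive definite. It is Stieltjes by (A). Setting $y_S=0$ and integrating out the other entries of $y$ leaves the precision $\Omega(S)$ for $x$. Thus the restriction to $V$ of the vector $R(S)$ from Lemma 3 has the law of $r(S)$. Put $\xi_{vu}=R_v(\{u\})$ and $(\xi_0)_v=R_v(\varnothing)$. Both claims follow from (7).

If $\Omega_0$ is singular, apply this construction to $\Omega_0+\gamma I$ and obtain matrices $\xi^\gamma$. As $\gamma\downarrow0$, the posterior covariance of every nonempty $S$ converges to $\Sigma(S)$. In particular, each column of $\xi^\gamma$ converges in law, so the matrices are tight. Let $\xi$ be a subsequential limit in law. Since the minimum is continuous, (8) passes to the limit. ∎

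The identity (8) is joint over the nodes for each fixed $S$. It does not describe how the errors for two different sets are related in one realization of the data. In facility location terms, observations are facilities, nodes are clients, and $\xi_{vu}$ is a random service cost.

### 3.2. Properties of the risk

**Corollary 5.** *Assume (A) and let $d\in\{1,2\}$. For every admissible loss $F$, the risk $f_F$ is nonincreasing on proper sets, and*

$$f_F(S)+f_F(T)\le f_F(S\cup T)+f_F(S\cap T) \tag{9}$$

*whenever $S\cap T$ is proper.*

*Proof.* Let $\rho(S)$ be the right side of (8), with $\rho(\varnothing)=\xi_0$ if the empty set is proper. Then $\rho$ is nonincreasing, which gives the first claim. Moreover, $\rho(S\cup T)=\rho(S)\wedge\rho(T)$ and $\rho(S\cap T)\ge\rho(S)\vee\rho(T)$. By (2) and the monotonicity of $F$,

$$F(\rho(S))+F(\rho(T))\le F(\rho(S\cup T))+F(\rho(S\cap T))$$

for every realization. Taking expectations gives (9). ∎

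The case $d=1$, $C=I$, $F(r)=\sum_vr_v^2$ is the theorem of Chen and Wei. For the counting loss, (8) gives more:

$$f_{F_\epsilon}(S)=\sum_v\Pr(\xi_{vu}>\epsilon\text{ for all }u\in S).$$

This is the weight left uncovered by $S$ in a weighted coverage problem.

Next we consider classification by signs, with the convention $\operatorname{sign}0=1$.

**Corollary 6.** *Assume (A), let $d=1$, and let $\Omega_0$ be invertible. The expected number of misclassified nodes, $f_{01}(S)=\sum_v\Pr(\operatorname{sign}\hat x_v\ne\operatorname{sign}x_v)$, is nonincreasing and supermodular.*

*Proof.* Put $\theta_v(S)=(\Sigma(S)_{vv}/\Sigma(\varnothing)_{vv})^{1/2}\in(0,1]$. If $\theta_v<1$, the centered Gaussian pair $(x_v,\hat x_v)$ has correlation $\sqrt{1-\theta_v^2}$. Its signs then differ with probability $\pi^{-1}\arccos\sqrt{1-\theta_v^2}$. If $\theta_v=1$, then $\hat x_v=0$ and the probability is $1/2$. Thus

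$$f_{01}(S)=\frac1\pi\sum_v\arcsin\theta_v(S). \tag{10}$$

The Taylor series of $\arcsin$ has nonnegative coefficients and converges on $[0,1]$. Each power $\theta_v(S)^k$ is a positive constant times $\mathbb E\,r_v(S)^k$, to which Corollary 5 applies. ∎

The restriction $d\le2$ entered only through the sign of $\alpha(1-\alpha)^{k-1}$ in Lemma 1. The next result shows that it is necessary.

**Theorem 7.** *Let $d\ge3$ and $C=I$. Let $\Omega_0$ be a Stieltjes matrix whose nonzero off-diagonal entries form a connected graph. Fix any $\sigma>0$, any proper $S$, and distinct $u,v\notin S$. For all sufficiently small $\epsilon>0$, the admissible loss $F(r)=\mathbf 1\{r_v>\epsilon\}$ violates (9) for the sets $S\cup\{u\}$ and $S\cup\{v\}$. In particular, no representation (8) exists when $n\ge3$.*

*Proof.* For proper $T$ and $j\notin T$, the matrix inversion lemma gives

$$\Sigma(T\cup\{j\})_{vv}=\Sigma(T)_{vv}-\frac{\Sigma(T)_{vj}^2}{\sigma^2+\Sigma(T)_{jj}}. \tag{11}$$

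Put $\tau(T)=1/\Sigma(T)_{vv}$ and $\tau=\tau(S)$. An irreducible positive definite Stieltjes matrix has a strictly positive inverse [18]. So (11) gives $\tau(S\cup\{u\})=\tau+a$ with $a>0$. Taking $j=v$ in (11) shows that labeling $v$ always raises $\tau(T)$ by exactly $b=\sigma^{-2}$.

As $\epsilon\downarrow0$, we have $\Pr(r_v(T)\le\epsilon)=c_d\,\epsilon^d\tau(T)^{d/2}+o(\epsilon^d)$ with $c_d>0$. The left side of (9) minus the right side is therefore

$$c_d\,\epsilon^d\Big[(\tau+a+b)^{d/2}-(\tau+a)^{d/2}-(\tau+b)^{d/2}+\tau^{d/2}\Big]+o(\epsilon^d).$$

The bracket is positive because $t^{d/2}$ is strictly convex. For the last assertion, take $S$ to be a singleton and note that (8) would imply (9), as in Corollary 5. ∎

The Stieltjes condition is also necessary. For positive definite $\Omega_0$ and any fixed $\sigma$, [9, Theorem 2.1] states that the MSE is supermodular on every finite list of coordinate observations, with repetitions allowed, exactly when sign changes of coordinates make $\Omega_0$ Stieltjes. Such sign changes preserve the law of $r(S)$. Hence, for $d\le2$, these are exactly the positive definite matrices for which the conclusion of Theorem 4 holds on every such list.

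Nor can (2) be dropped. Take $n=2$, $\Omega_0=C=I$ and $F(r)=\mathbf 1\{\max_vr_v>\epsilon\}$. Then $f_F(S)=1-a^{2-|S|}b^{|S|}$ for some $0<a<b<1$, and (9) fails by $(b-a)^2$.

### 3.3. Greedy AG-SSL Algorithm for General Losses

Let $f$ be any of the risks in Corollaries 5 and 6. Algorithm 1 is the standard greedy rule applied to $f$.

> **Algorithm 1: Greedy selection for a risk $f$**
>
> **Input:** $\Omega_0$, $C$, $\sigma$, the risk $f$, and a budget $1\le s\le m$.
>
> 1. Set $S_0=\varnothing$.
> 2. For $k=1,\dots,s$, choose $u\notin S_{k-1}$ minimizing $f(S_{k-1}\cup\{u\})$, and set $S_k=S_{k-1}\cup\{u\}$.
>
> **Output:** $S_s$ and the corresponding posterior mean.

For $f_{01}$ and for sums of single-node losses, the risk is a sum of functions of the posterior variances. When $C=I$ and the current covariance is known, (11) lets us perform a step with $O(n^2)$ arithmetic operations and evaluations of those functions. Other losses require multivariate Gaussian integrals. The guarantee below, which follows by the argument of [19], assumes exact evaluation.

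**Corollary 8.** *Let $S^*$ minimize $f$ over sets of size $s$. Then*

$$f(S_s)-f(S^*)\le(1-1/s)^{s-1}\big(f(S_1)-f(S^*)\big).$$

*If $\Omega_0$ is invertible, then also $f(\varnothing)-f(S_s)\ge(1-1/e)\big(f(\varnothing)-f(S^*)\big)$.*

*Proof.* If $k<s$ and $S_k$ is proper, monotonicity and supermodularity give

$$f(S_k)-f(S^*)\le f(S_k)-f(S_k\cup S^*)\le s\big(f(S_k)-f(S_{k+1})\big).$$

Hence $f(S_{k+1})-f(S^*)\le(1-1/s)(f(S_k)-f(S^*))$. Iterate from $k=1$ for the first claim and from $k=0$ for the second. ∎

We saw that the counting risk is a coverage objective. Conversely, every maximum coverage instance can be approximated by a counting risk, so the constant in Corollary 8 is optimal for this class of losses.

**Theorem 9.** *Let $d=1$, $C=I$, $\sigma=1$ and $f=f_{F_\epsilon}$, and fix $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational positive definite Stieltjes matrix $\Omega_0$, a rational $\epsilon$ and a budget $s$, always finds a set $S$ of size $s$ with*

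$$f(\varnothing)-f(S)\ge(1-1/e+\delta)\big(f(\varnothing)-f(S^*)\big).$$

*Proof.* Maximum coverage asks for $s$ sets from a given family that cover as many elements as possible. Feige [20] proved that, unless $\mathrm P=\mathrm{NP}$, it has no polynomial-time approximation with a constant ratio above $1-1/e$.

Take an instance in which every element lies in some set, and let $B$ be its element–set incidence matrix. Create one node for each element and one for each set. We may assume that the total number $n$ of nodes is large. Put $\eta=n^{-6}$, $\epsilon=n^9$ and

$$\Omega_0=\begin{pmatrix}I+\frac{\eta^2}2\operatorname{diag}(B\mathbf 1)&-\eta B\\-\eta B^T&2I\end{pmatrix}.$$

This is a strictly diagonally dominant Stieltjes matrix.

Fix a set $S$ of nodes and put $\tau_v=1/\Sigma(S)_{vv}$. All estimates below are uniform in $S$. For an element $v$, let $c_v$ count the set nodes in $S$ that contain it. Call $v$ *covered* if $v\in S$ or $c_v\ge1$, and let $\operatorname{cov}(S)$ be the number of covered elements.

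The off-diagonal part of $\Omega(S)$ has norm $O(\eta n)$. Hence $\tau_v\ge3/2$ for every set node and every labeled element, since their diagonal entries are at least $2$.

For the unlabeled elements, eliminate the set nodes. The Schur complement is $E+\eta^2G$, where $E$ is diagonal with entry $2$ on labeled elements and $1$ on the others, and

$$G=\tfrac12\operatorname{diag}(B\mathbf 1)-B\Lambda B^T.$$

Here $\Lambda$ is diagonal with entry $1/3$ on labeled sets and $1/2$ on the others. We have $G_{vv}=c_v/6$ and $\|G\|\le n^2$. For an unlabeled element, a Neumann expansion gives $\tau_v=1+\eta^2c_v/6+O(\eta^4n^4)$, that is,

$$\epsilon^2(\tau_v-1)=n^6c_v/6+O(n^{-2}).$$

Let $\psi(t)=\Pr(\zeta^2>t)$ for a standard normal $\zeta$, so that $f(S)=\sum_v\psi(\epsilon^2\tau_v)$. The standard Mills ratio bounds give $\frac12\le-(\log\psi)'(t)\le1$ for $t\ge1$. Thus $\psi(\epsilon^2\tau_v)/\psi(\epsilon^2)$ is $1+O(n^{-2})$ for an uncovered element, and is at most $e^{-n^6/13}$ for every other node. Summing for $S$ and for $\varnothing$ yields

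$$\frac{f(\varnothing)-f(S)}{\psi(\epsilon^2)}=\operatorname{cov}(S)+O(1/n).$$

Replacing each element node in $S$ by a set containing it gives at most $s$ sets that cover at least $\operatorname{cov}(S)$ elements. The optimal coverage is at least one. The supposed algorithm would therefore approximate maximum coverage within $1-1/e+\delta-O(1/n)$, contradicting [20]. ∎

This reduction uses a tolerance far in the Gaussian tail. It does not show that $1-1/e$ is optimal for the MSE or for $f_{01}$.

## 4. Examples

Both examples are analytic. We report no numerical experiments.

### 4.1. A Clique and an Outlier

A guarantee for the MSE does not transfer to classification. Take a clique on $k\ge2$ nodes with edge weights $\beta$, and attach one further node by an edge of weight $1/\beta$. Let $d=1$, $\Omega_0=L+I$, $C=I$, $\sigma^2=k^{-3}$ and $s=1$. As $\beta\to\infty$, the prior covariance tends to the block diagonal matrix with blocks $\frac1k\mathbf 1\mathbf 1^T$ and $1$. Equations (10) and (11) give the following limits.

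| Labeled node | Decrease in MSE | Expected misclassifications |
|---|---|---|
| Outlier | $1/(1+k^{-3})$ | $\frac k2+\frac1\pi\arctan k^{-3/2}$ |
| Clique node | $1/(1+k^{-2})$ | $\frac12+\frac k\pi\arctan\frac1k<0.82$ |

For large $\beta$, the MSE criterion therefore selects the outlier and misclassifies more than $k/2$ nodes on average. Algorithm 1 with $f_{01}$ selects a clique node and misclassifies fewer than one.

### 4.2. A Path

Let $d=1$, $C=I$ and $\Omega_0=L$ for a path with unit weights, and let $\sigma\downarrow0$. The posterior covariances converge, so the tightness argument in Theorem 4 preserves (8). Labeling one endpoint leaves a Gaussian random walk as the error, and labeling both leaves a random walk bridge. Thus two reflected Gaussian random walks, started from opposite ends, can be coupled so that their pointwise minimum is exactly a reflected bridge. Theorem 4 extends this statement to every graph and to all labeled sets simultaneously.

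## 5. Conclusion

Under a Stieltjes prior, the absolute errors of AG-SSL have the law of the service costs in a random facility location problem. The representation holds for real and two-dimensional labels and fails in every higher dimension. It gives supermodularity and the greedy guarantee for every admissible loss and for sign classification. Two questions remain open: whether $\xi$ can be sampled in polynomial time for real labels, and exactly which losses keep a supermodular risk when $d\ge3$.
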